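\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Ac}{\widetilde{A}}
\newcommand{\Ld}{\Lambda^{\dagger}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
A Generically Exact Stability Test for Linear Safety Filters with Large Barrier Slopes and Relative Degree at Least Three
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

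\begin{abstract}
A control barrier function safety filter is known to preserve global exponential stability of a linear feedback loop when a positive-real test holds, but failure of the test is inconclusive. We consider one affine constraint that is strictly satisfied at the origin, and give a weaker sufficient frequency-domain condition that is valid for every relative degree. Our main result is a converse. For relative degree at least three and almost every stabilising nominal gain, the condition is necessary and sufficient for global exponential stability once all barrier slopes are large enough. Stability is then equivalent to positivity of one impulse response of the nominal loop, and without positivity an open set of safe trajectories diverges. The positive-real, Popov and Zames--Falb tests all fail in this regime. For relative degree at least three and a Hurwitz filtered mode, we also prove that every stabilising gain loses global stability when all slopes are small enough. At full relative degree a periodic orbit then appears. For a flexible two-mass benchmark, we extend the certified slopes from $0.91$ to $2.1$, prove divergence for large slopes, and restore stability with a gain of norm $3.9$ in place of $1772$.
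\end{abstract}

\section{Introduction}

A safety filter based on a control barrier function replaces a nominal input by the nearest input that satisfies a barrier inequality \cite{ames2017,xiao2022}. For a linear plant, a linear nominal controller and one affine constraint, the closed loop is a continuous piecewise affine system with a nominal mode and a filtered mode \cite{mestres2026}. Two stable modes that are joined continuously can form an unstable system in dimension three \cite{carmona2006}. Marchese \emph{et al.} \cite{marchese2025} observed such an instability in a filtered two-mass system when the barrier slopes were increased.

The general stability guarantees for these filters rest on a common quadratic Lyapunov function for the modes \cite{mestres2026,mousavi2026}, or on a feedback that never activates the filter \cite{mestres2026b}. The closest work to ours is that of Lawan, Carrasco and Su \cite{lawan2026}. For a constraint of full relative degree, and under a nondegeneracy condition, they prove that a strong common quadratic Lyapunov function (SCQLF) exists exactly when a ratio of characteristic polynomials is strongly strictly positive real (SSPR). Global exponential stability (GES) follows from this property. Their equivalence concerns the certificate, and they leave open both the gap between the certificate and stability and the case of lower relative degree. Kiss \emph{et al.} \cite{kiss2026} characterise stability itself for planar systems, where two Hurwitz modes suffice. They also compute a limit cycle in a three-state example of relative degree one.

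The filtered loop is a Lur'e system, so it is natural to replace the positive-real test by a multiplier test \cite{oshea1967,zames1968,megretski1997}. Its nonlinearity is a rectifier with an offset. Multipliers that use the sign of a rectifier's output were developed for neural networks by Ebihara \emph{et al.} \cite{ebihara2021}, and in dynamic form, in discrete time and without offset, by Vahedi Noori \emph{et al.} \cite{noori2025}. Our sufficient condition combines these known ideas. The main new point is that, for safety filters, the resulting condition is also necessary in a regime where the classical tests certify nothing.

The contributions are as follows. Throughout, the nominal gain is stabilising, the origin strictly satisfies the constraint, $n$ is the system order, and $r$ is the relative degree.
\begin{enumerate}
\item We give a frequency-domain condition for GES for every $r$. It contains the tests of \cite{lawan2026,mestres2026} as the case of trivial multipliers (Theorem~\ref{thm:test}).

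\item For $r\geq3$, almost every nominal gain and all sufficiently large slopes, we prove that GES, boundedness of the safe trajectories, the frequency-domain condition and positivity of a nominal impulse response are equivalent (Theorem~\ref{thm:main}). For $r=n\geq3$, a robust version has no exceptional gains (Corollary~\ref{cor:robust}).

\item For $r\geq3$ and a Hurwitz filtered mode, we prove that sufficiently small slopes destroy global stability for every nominal gain. If also $r=n$, they create a safe periodic orbit (Theorem~\ref{thm:small}).

\item We apply the results to the two-mass example of \cite{marchese2025,lawan2026}.
\end{enumerate}
The thresholds for large and small slopes depend on the nominal loop. Between them we claim only sufficiency of the test.

\section{Preliminaries}

\subsection{Notation}

Let $a_+:=\max\{a,0\}$, $a_-:=(-a)_+$ and $D:=\mathrm d/\mathrm dt$. The Euclidean norm is $\norm{\cdot}$, and $\norm{\cdot}_p$ is the $L_p$ norm of a signal. Signals on $[0,\infty)$ are extended by zero, $*$ denotes convolution, and $\hat f$ is the two-sided Laplace transform of $f$. The characteristic polynomial of a matrix $M$ is $p_M$. A proper real-rational function is SSPR if it has no poles in $\Real\{s\}\geq0$ and its real part has a positive lower bound on the imaginary axis.

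\subsection{The Safety-Filtered System}

Let $\dot x=Ax+Bu$ with $x\in\R^n$ and $u\in\R^m$, and let $y:=c^\top x$. The constraint is $h_0:=y+d\geq0$. It has relative degree $r\leq n$, meaning that $c^\top A^iB=0$ for $i\leq r-2$ and $\Lambda:=c^\top A^{r-1}B\neq0$. A \emph{tuning} is a list of slopes $\alpha_1,\dots,\alpha_r>0$, for which we write
\begin{equation}\label{eq:tuning}
\varphi(s):=\prod_{i=1}^r(s+\alpha_i),\quad
\eps:=\sum_{i=1}^r\frac1{\alpha_i},\quad
\rho:=\max_i\alpha_i .
\end{equation}
Small $\eps$ means that all slopes are large, and small $\rho$ means that all are small. Their ratios are never restricted. Define
\begin{equation}\label{eq:chain}
h_i:=\dot h_{i-1}+\alpha_ih_{i-1},\qquad 1\leq i\leq r .
\end{equation}
For $i<r$, both $y^{(i)}$ and $h_i$ are functions of the state. The safe set is $\mathcal C:=\{x:h_i(x)\geq0,\ 0\leq i<r\}$.

Given a nominal gain $K$ and a weight $G\succ0$, the filter minimises $(u+Kx)^\top G(u+Kx)$ subject to $h_r\geq0$. Put
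\begin{gather*}
A_0:=A-BK,\quad
\Ld:=\frac{G^{-1}\Lambda^\top}{\Lambda G^{-1}\Lambda^\top},\quad b:=B\Ld,\\
v^\top:=c^\top\varphi(A_0),\qquad \eta(x):=v^\top x+\varphi(0)d .
\end{gather*}
Since $h_r=\eta(x)+\Lambda(u+Kx)$, the minimiser is $u=-Kx+\Ld w$, and the closed loop is \cite{mestres2026}
\begin{equation}\label{eq:loop}
\dot x=A_0x+bw,\qquad w=\eta(x)_- .
\end{equation}
This vector field is globally Lipschitz. Its nominal mode is $A_0$, and its filtered mode is $\Ac:=A_0-bv^\top$. Along solutions,
\begin{equation}\label{eq:compl}
w\geq0,\qquad h_r=\eta+w\geq0,\qquad wh_r=0 .
\end{equation}
In particular, $\mathcal C$ is forward invariant.

\begin{assumption}\label{as:main}
The matrix $A_0$ is Hurwitz and $d>0$.
\end{assumption}

Under this assumption $w$ vanishes near the origin, which is therefore locally exponentially stable.

\subsection{The Nominal Impulse Response}

Define, for $t\geq0$,
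\begin{equation}\label{eq:gk}
g(t):=c^\top e^{A_0t}b,\qquad k(t):=v^\top e^{A_0t}b=\varphi(D)g(t).
\end{equation}
The function $g$ is the response of the constrained output to an impulsive correction. It does not depend on the tuning. Relative degree $r$ gives $g^{(i)}(0)=0$ for $i\leq r-2$ and $g^{(r-1)}(0)=1$. Hence $\hat g=z/p_{A_0}$ with $z$ monic of degree $n-r$, and $\hat k=\varphi\hat g-1$. The matrix determinant lemma yields
\begin{equation}\label{eq:H}
H:=1+\hat k=\varphi\,\hat g=\frac{p_{\Ac}}{p_{A_0}},\qquad p_{\Ac}=\varphi z .
\end{equation}
Thus $\Ac$ is Hurwitz if and only if $z$ is, whatever the tuning. For $r=n$ we have $z=1$, and $1/H=p_{A_0}/\varphi$ is the function tested in \cite{lawan2026}.

\section{A Frequency-Domain Test}

This section derives the sufficient condition from \eqref{eq:compl}. We then isolate the special case needed for the converse and compare it with the classical criteria.

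\subsection{The Multiplier Condition}

\begin{definition}\label{def:test}
The \emph{multiplier condition} holds if there exist $\gamma\in\R$, $\delta>0$ and non-negative $\mu,\nu\in L_1(\R)$ with $\norm\mu_1\leq1$ such that, for all $\omega\in\R$,
\begin{equation}\label{eq:test}
\Real\big\{(1-\hat\mu(j\omega)+j\gamma\omega)H(j\omega)-\hat\nu(j\omega)\big\}\geq\delta .
\end{equation}
\end{definition}

Here $\gamma$ is a Popov term and $\mu$ is an O'Shea--Zames--Falb kernel. The kernel $\nu$ expresses the sign of $w$, in the spirit of \cite{ebihara2021,noori2025}, and its norm is unrestricted. In the proof below, connectedness of the state space replaces the homotopy of \cite{megretski1997}.

\begin{theorem}\label{thm:test}
Suppose Assumption~\ref{as:main} and the multiplier condition hold. Then the origin of \eqref{eq:loop} is GES.
\end{theorem}

\begin{proof}
Let $\Omega$ be the region of attraction of the origin, which is open and nonempty. Take $x_0\in\Omega$. Then $w$ is Lipschitz on $[0,\infty)$ and has compact support. Put $q:=v^\top x+w=h_r-\varphi(0)d$ for $t\geq0$. By \eqref{eq:compl}, $q\geq-\varphi(0)d$ on $\R$, with equality wherever $w>0$. Hence $w\,(q-\mu*q)\leq0$ pointwise. Also $w\,(\nu*w)\geq0$, and $w\dot\eta=-w\dot w$ almost everywhere. Therefore
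\begin{align*}
J&:=\int_0^\infty w\,(q-\mu*q+\gamma\dot\eta-\nu*w)\,dt\\
&\leq\tfrac12|\gamma|w(0)^2\leq\tfrac12|\gamma|\norm v^2\norm{x_0}^2 .
\end{align*}
The signals $q$ and $\dot\eta$ are the responses to $w$ of the stable proper systems $H(s)$ and $s(H(s)-1)$, plus free responses whose $L_2$ norms are $O(\norm{x_0})$. Since $\Real\{j\omega\}=0$, Parseval's identity and \eqref{eq:test} give
\[
J\geq\delta\norm w_2^2-C'\norm{x_0}\norm w_2
\]
with $C'$ independent of $x_0$. Thus $\norm w_2=O(\norm{x_0})$. As $A_0$ is Hurwitz, there is a constant $C$ such that
\begin{equation}\label{eq:apriori}
\max\{\norm x_2,\norm x_\infty\}\leq C\norm{x_0},\qquad x_0\in\Omega .
\end{equation}

By continuous dependence on finite intervals, \eqref{eq:apriori} extends to the closure of $\Omega$. A square-integrable solution comes arbitrarily close to the origin, and so enters $\Omega$. Hence $\Omega$ is closed, and $\Omega=\R^n$.

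For every $T>0$, \eqref{eq:apriori} gives a time $t\in[0,T]$ with $\norm{x(t)}\leq C\norm{x_0}/\sqrt T$. Restarting at $t$ gives $\norm{x(T)}\leq C^2\norm{x_0}/\sqrt T$. The norm is thus at least halved over every interval of length $4C^4$. Together with \eqref{eq:apriori}, this proves GES.
\end{proof}

If $r=n$ and $p_{A_0}/\varphi$ is SSPR, then so is its reciprocal $H$. Thus \cite[Thm.~2]{lawan2026} is the case $\mu=\nu=0$, $\gamma=0$. The same choice covers \cite[Sec.~IV-A]{mestres2026}, where $\Ac$ is Hurwitz and $A_0\Ac$ has no negative real eigenvalue. Indeed, the standard identity
\[
\Real\{H(j\omega)\}=\frac{\det(\omega^2I+A_0\Ac)}{\det(\omega^2I+A_0^2)}
\]
then shows that $\Real\{H(j\omega)\}$ never vanishes and tends to one.

\subsection{Non-Negative Kernels}

When $k\geq0$, a correction can only increase the later values of $\eta$. This case of the test requires no search.

\begin{corollary}\label{cor:positive}
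Suppose Assumption~\ref{as:main} holds. If $\norm{k_-}_1<1$, and in particular if $k\geq0$, then the multiplier condition holds. If $r=n$ and $p_{A_0}(s)=\prod_{i}(s+\beta_i)$ with $0<\beta_i\leq\alpha_i$ for all $i$, then $k\geq0$ and the origin is GES.
\end{corollary}

\begin{proof}
Take $\mu=0$, $\gamma=0$ and $\nu=k_+$. The left-hand side of \eqref{eq:test} is then at least $1-\norm{k_-}_1$. For the second claim, expand $H(s)=\prod_i\big(1+(\alpha_i-\beta_i)/(s+\beta_i)\big)$. This expresses $k$ as a sum of convolutions of non-negative exponentials.
\end{proof}

\begin{remark}
For $r=n$, Corollary~\ref{cor:positive} provides one fixed gain for all large slopes. The SSPR test instead forces the gain to grow. If $F=p_{A_0}/\varphi$ is SSPR and $\rho\geq1$, the Schwarz--Pick lemma gives $F(\rho)\leq\rho F(1)$. Since $F(\rho)\geq2^{-n}$, it follows that $p_{A_0}(1)\geq2^{-n}\varphi(1)/\rho$. Here $B$ has rank one \cite{lawan2026}, so $p_{A_0}(1)$ is affine in $K$. For $n\geq2$ and equal slopes, $\norm K$ must therefore grow at least like $\rho^{n-1}$.
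\end{remark}

\subsection{The Limit of the Classical Tests}

The sign information is indispensable at large slopes.

\begin{proposition}\label{prop:classical}
Suppose Assumption~\ref{as:main} holds and $r\geq3$. For every tuning with $\eps$ sufficiently small, some convex combination of $A_0$ and $\Ac$ is not Hurwitz.
\end{proposition}

\begin{proof}
We may assume that $\Ac$, and hence $z$, is Hurwitz. The continuous phase of $\hat g(j\omega)$ then starts at $0$ and tends to $-r\pi/2$, so it is below $-5\pi/4$ at some $\omega_1>0$. The phase of $\varphi(j\omega_1)$ is at most $\eps\omega_1$. If $\eps\omega_1<\pi/4$, then $H(j\omega)$ is real and negative at some $\omega\in(0,\omega_1)$. Put $\theta:=1/(1-H(j\omega))\in(0,1)$. The matrix $(1-\theta)A_0+\theta\Ac$ has characteristic polynomial $p_{A_0}(1-\theta+\theta H)$, which vanishes at $j\omega$.
\end{proof}

For these tunings no SCQLF exists. Moreover, every criterion that guarantees stability for all nonlinearities with slope in $[0,1]$ fails, because that class contains the linear gain $\theta$. This includes the circle, Popov and Zames--Falb criteria.

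\section{An Exact Characterisation for Large Slopes}

We now show that the sign of $g$ decides stability when $\eps$ is small. We first identify the exceptional gains, then construct diverging trajectories, and finally state the equivalence.

\subsection{Regular Gains}

\begin{definition}\label{def:regular}
A stabilising gain $K$ is \emph{regular} if either
\begin{enumerate}
\item $g$ has a zero in $(0,\infty)$, and the first such zero is simple; or
\item $g>0$ on $(0,\infty)$, and $\hat g$ has only one pole of maximal real part, which may be multiple.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:generic}
Fix $A,B,c$ and $G$ with $r\geq3$. The stabilising gains that are not regular form a set of Lebesgue measure zero.
\end{lemma}

\begin{proof}
Write $K=K_0+\Ld f^\top$ with $\Lambda K_0=0$ and $f\in\R^n$, so that $A_0=A-BK_0-bf^\top$. By Fubini's theorem we may fix $K_0$. Use the controller canonical form on the reachable subspace of $(A-BK_0,b)$. It gives $\hat g=z_c/p$, where $z_c$ is fixed and $f\mapsto p$ is an affine map onto the monic polynomials of degree $r+\deg z_c$. It suffices to treat almost every such $p$.

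Outside a null set, the roots of $p$ are simple, and only conjugate roots share a real part. The rightmost poles of $\hat g$ are then either one real pole or one conjugate pair. A pair makes $g$ change sign. It therefore remains to show that, for almost every $p$, the function $g$ has no multiple zero in $(0,\infty)$.

Simple roots are local coordinates for $p$. Vary one root $\lambda$, together with $\bar\lambda$ if it is nonreal, and fix the others. Let $g_0$ be the impulse response obtained by deleting the varying factors from $p$. As $r\geq3$, it is a nonzero analytic function. Set
\[
E(t,\lambda):=\int_0^te^{\lambda(t-s)}g_0(s)\,ds .
\]
For each $t>0$, the function $E(t,\cdot)$ is entire and not identically zero.

If $\lambda$ is real, then $g=E(\cdot,\lambda)$ and $\dot g-\lambda g=g_0$. A multiple zero of $g$ must be one of the countably many zeros of $g_0$. Each of these is a zero of $g$ for only countably many $\lambda$.

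If $\lambda$ is nonreal, then $\dot g-\bar\lambda g=E(\cdot,\lambda)$, so a multiple zero requires $E(t,\lambda)=0$. The zero set of $E$ in $(0,\infty)\times\C$ is covered by the sets $\{\partial_\lambda^iE=0,\ \partial_\lambda^{i+1}E\neq0\}$, $i\geq0$. By the implicit function theorem, each is a countable union of smooth curves. Its projection onto $\C$ therefore has zero area. In both cases Fubini's theorem completes the proof.
\end{proof}

\subsection{Positive Responses}

Write $\psi(s):=\varphi(s)/\varphi(0)=\sum_{i=0}^r\psi_is^i$. The $\psi_i$ are the elementary symmetric functions of $1/\alpha_1,\dots,1/\alpha_r$, so
\begin{equation}\label{eq:psi}
\psi_0=1,\qquad 0<\psi_{i+1}\leq\eps\psi_i\quad(0\leq i<r).
\end{equation}

\begin{lemma}\label{lem:short}
Suppose $r\geq3$, and let $t_1>0$ be such that $\frac12\leq g^{(r-1)}\leq2$ on $[0,t_1]$. If $\eps$ is sufficiently small, then on $[0,t_1]$
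\begin{equation}\label{eq:short}
\frac{t^{r-1}}{2(r-1)!}\leq g(t)\leq\frac{2t^{r-1}}{(r-1)!},\qquad \psi(D)g\geq g .
\end{equation}
In case 2) of Definition~\ref{def:regular}, $k\geq0$ on $[0,\infty)$ for all sufficiently small $\eps$.
\end{lemma}

\begin{proof}
Integration gives the bounds on $g$ and shows that $g^{(i)}>0$ on $(0,t_1]$ for $i<r$. By \eqref{eq:psi},
\[
\psi(D)g-g\geq\psi_{r-1}\Big(\tfrac12-\eps\max_{[0,t_1]}|g^{(r)}|\Big)\geq0
\]
on $[0,t_1]$ for small $\eps$. In case 2), the rightmost pole $\lambda$ is real and $g^{(i)}(t)/g(t)\to\lambda^i$ as $t\to\infty$. Hence there is a constant $C$ with $|g^{(i)}|\leq Cg$ on $[t_1,\infty)$ for $i\leq r$. On that interval, $\psi(D)g\geq(1-C\sum_{i=1}^r\eps^i)g\geq0$ for small $\eps$.
\end{proof}

\subsection{Diverging Safe Trajectories}

Suppose that the output approaches the constraint with speed of order $M$. The filter has a time of order $\eps$ in which to stop it, and it acts through $r$ integrations. The correction must therefore have an integral at least of order $M\eps^{2-r}$. Since $w\geq0$, the filter cannot withdraw this pulse, and the output leaves along a large multiple of $g$. If $g$ crosses zero, the process repeats at a greater amplitude. The next proposition makes this precise.

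\begin{proposition}\label{prop:diverge}
Suppose Assumption~\ref{as:main} holds, $r\geq3$, and $g$ has a first zero $t_0>0$ with $\kappa:=-\dot g(t_0)>0$. Put $\kappa_0:=(r-1)!\,2^{-r-1}\kappa$. There exist $\eps_0>0$ and a nonempty open set $\mathcal U$ such that, for every tuning with $\eps\leq\eps_0$, we have $\mathcal U\subset\mathcal C$, and every solution starting in $\mathcal U$ satisfies
\begin{equation}\label{eq:rate}
\liminf_{t\to\infty}\frac{\log\norm{x(t)}}{t}\geq\frac{\log(\kappa_0\eps^{2-r})}{2t_0}>0 .
\end{equation}
\end{proposition}

\begin{proof}
Choose $t_1<t_0/3$ as in Lemma~\ref{lem:short}, small enough that $|\dot g+\kappa|\leq\kappa/4$ on $[t_0-t_1,t_0+2t_1]$. Let $\xi:=e^{A_0t_1}b$ and, for $0<\delta<\norm\xi/2$,
\[
\mathcal U:=\{M\xi':M>d/\delta,\ \norm{\xi'-\xi}<\delta\}.
\]
We have $c^\top A_0^i\xi=g^{(i)}(t_1)>0$ for $i<r$. For small $\delta$, the functions $y,\dots,y^{(r-1)}$ are therefore positive on $\mathcal U$. This gives $\mathcal U\subset\mathcal C$ for every tuning.

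\emph{Approach to the constraint.} For $x_0=M\xi'\in\mathcal U$, put
\[
f(t):=\frac{\eta(e^{A_0t}x_0)}{\varphi(0)}=Mc^\top\psi(A_0)e^{A_0t}\xi'+d .
\]
By \eqref{eq:psi}, $f/M$ differs from $g(t_1+\cdot)$ by $O(\delta+\eps)$ in $C^1[0,t_0+t_1]$, uniformly in $x_0$. Fix $\delta$ small. For all small $\eps$, the function $f$ is then positive up to a first zero $t_a\in(t_0-2t_1,t_0)$, and
\begin{equation}\label{eq:ramp}
\tfrac12\kappa Mt\leq-f(t_a+t)\leq2\kappa Mt,\qquad 0\leq t\leq t_1 .
\end{equation}
The solution is nominal on $[0,t_a]$. With $\bar w(t):=w(t_a+t)$ for $t\geq0$,
\begin{equation}\label{eq:volterra}
\frac{\eta(x(t_a+t))}{\varphi(0)}=f(t_a+t)+\big((\psi(D)g)*\bar w\big)(t).
\end{equation}
We assume from now on that $2^9\eps<t_1$.

\emph{The pulse is large.} The function $\bar y:=g*\bar w$ and its first $r-1$ derivatives vanish at $0$. By \eqref{eq:compl}, \eqref{eq:ramp} and \eqref{eq:volterra},
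\[
\psi(D)\bar y=(\psi(D)g)*\bar w+\frac{\bar w}{\varphi(0)}\geq\tfrac12\kappa Mt
\]
on $[0,t_1]$. The impulse response $\chi$ of $1/\psi$ is a convolution of exponential densities. It is thus a probability density on $[0,\infty)$ with mean $\eps$. Since $\bar y=\chi*\psi(D)\bar y$,
\[
\bar y(2\eps)\geq\tfrac12\kappa M\int_0^\infty(2\eps-s)_+\chi(s)\,ds\geq\tfrac12\kappa M\eps .
\]
The upper bound on $g$ in \eqref{eq:short} now gives
\begin{equation}\label{eq:mass}
\int_0^{2\eps}\bar w\,dt\geq\kappa_0M\eps^{2-r}.
\end{equation}

\emph{The pulse is short.} Let $2^9\eps\leq t\leq t_1$, so that $t-2\eps\geq t/2$. By \eqref{eq:short}, \eqref{eq:mass} and $\bar w\geq0$,
\begin{align*}
\big((\psi(D)g)*\bar w\big)(t)&\geq\frac{(t/2)^{r-1}}{2(r-1)!}\,\kappa_0M\eps^{2-r}\\
&=2^{-2r-1}(t/\eps)^{r-2}\kappa Mt\\
&\geq2^{7r-19}\kappa Mt\geq4\kappa Mt .
\end{align*}
Hence \eqref{eq:volterra} is positive, and $\bar w=0$ on $[2^9\eps,t_1]$.

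\emph{Return to $\mathcal U$.} Put $M^+:=\int_0^{2^9\eps}\bar w\,dt\geq\kappa_0\eps^{2-r}M$. Variation of constants gives
\[
x(t_a+t_1)=e^{A_0(t_a+t_1)}x_0+\int_0^{2^9\eps}e^{-A_0s}\xi\,\bar w(s)\,ds .
\]
It follows that
\[
\norm{x(t_a+t_1)/M^+-\xi}=O(M/M^++\eps)=O(\eps),
\]
uniformly in $x_0$ and the tuning. For small $\eps$, this is less than $\delta$ and $\kappa_0\eps^{2-r}>1$. The solution thus returns to $\mathcal U$ after a time in $(t_0/2,2t_0)$, with $M$ multiplied by at least $\kappa_0\eps^{2-r}$. Between returns, $\norm x$ changes by a bounded factor, because the vector field is globally Lipschitz and vanishes at the origin. Iteration proves \eqref{eq:rate}.
\end{proof}

\subsection{The Equivalence}

The following is our main result. It makes no assumption on the filtered mode.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:main} holds, $3\leq r\leq n$, and $K$ is regular, as almost every stabilising gain is. There exists $\eps_0>0$ such that, for every tuning with $\sum_i1/\alpha_i\leq\eps_0$, the following statements are equivalent:
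\begin{enumerate}
\item The origin of \eqref{eq:loop} is GES.
\item Every solution starting in $\mathcal C$ is bounded.
\item $g(t)>0$ for all $t>0$.
\item $k(t)\geq0$ for all $t\geq0$.
\item The multiplier condition holds.
\end{enumerate}
If they fail, all solutions from a nonempty open subset of $\mathcal C$ diverge exponentially. Whether or not they hold, $A_0$ and $\Ac$ admit no SCQLF.
\end{theorem}

\begin{proof}
Clearly 1) implies 2). Since $g$ is positive for small $t>0$, failure of 3) places $K$ in case 1) of Definition~\ref{def:regular}. Proposition~\ref{prop:diverge} then gives the diverging solutions, so 2) implies 3). If 3) holds, then $K$ is in case 2), and Lemma~\ref{lem:short} gives 4). Corollary~\ref{cor:positive} shows that 4) implies 5), and Theorem~\ref{thm:test} that 5) implies 1). The remaining claims follow from Lemma~\ref{lem:generic} and Proposition~\ref{prop:classical}.
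\end{proof}

In the setting of \cite{lawan2026}, the exceptional gains disappear if stability is required to survive small changes of $K$.

\begin{corollary}\label{cor:robust}
Suppose Assumption~\ref{as:main} holds and $r=n\geq3$. The following statements are equivalent:
\begin{enumerate}
\item There exist $\eps_0>0$ and a neighbourhood of $K$ such that the origin is GES for every gain in that neighbourhood and every tuning with $\eps\leq\eps_0$.
\item The impulse response $g$ of $1/p_{A_0}$ is positive on $(0,\infty)$, and $A_0$ has a simple real eigenvalue $\lambda$ strictly to the right of all its other eigenvalues.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume 2). The simple dominant eigenvalue and the spectral gap persist for nearby gains. Hence $e^{-\lambda t}g^{(i)}(t)\to\lambda^i/p_{A_0}'(\lambda)$ as $t\to\infty$, uniformly near $K$, and $p_{A_0}'(\lambda)>0$. Together with continuity on compact time intervals, this shows that $g$ remains positive and that the constants in the proof of Lemma~\ref{lem:short} are uniform near $K$. Corollary~\ref{cor:positive} and Theorem~\ref{thm:test} give 1).

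Assume 1). By Theorem~\ref{thm:main}, every nearby regular gain has a positive response. These gains are dense, so every nearby gain has a non-negative response. As in Lemma~\ref{lem:generic}, nearby gains realise all monic polynomials near $p_{A_0}$. If the eigenvalue condition failed, a small perturbation would make a simple nonreal pair the only rightmost roots, and the response would change sign. The eigenvalue condition therefore holds. Now move $\lambda$ to a nearby $\lambda_1<\lambda$, and let $g_1\geq0$ be the resulting response. Then
\[
g(t)=g_1(t)+(\lambda-\lambda_1)\int_0^te^{\lambda(t-s)}g_1(s)\,ds>0
\]
for all $t>0$, since $g_1(s)>0$ for small $s>0$.
\end{proof}

\section{Loss of Stability for Small Slopes}

Since large slopes can destabilise the loop, one might hope to recover stability by making them very small. This section shows that this fails for $r\geq3$ and $\Ac$ Hurwitz, even when $g$ is positive.

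The system \eqref{eq:loop} does not depend on the order of the slopes. In this section we form $h_1,\dots,h_r$ with $\alpha_1\leq\dots\leq\alpha_r$, while $\mathcal C$ may correspond to any order. With $\sigma:=\alpha_1d$,
\begin{equation}\label{eq:ydot}
\dot y=h_1-\alpha_1h_0=h_1-\alpha_1y-\sigma .
\end{equation}

\subsection{Motion in the Filtered Mode}

We need an estimate that is uniform in the ratios of the slopes.

\begin{lemma}\label{lem:chain}
Suppose $r\geq3$, and consider a solution with $y(0)\geq0$, $h_i(0)\geq0$ for $i<r$, and $h_r=0$ on $[0,\tau]$, where $\tau>0$. Then
\begin{gather}
\tau h_{i+1}(\tau)\leq(r-1-i)h_i(\tau),\quad1\leq i<r,\label{eq:ratio}\\
y(\tau)\geq\int_0^\tau\! e^{-\alpha_1s}\Big[\Big(1-\frac s\tau\Big)^{r-2}e^{\alpha_2s}h_1(\tau)-\sigma\Big]ds .\label{eq:ylow}
\end{gather}
\end{lemma}

\begin{proof}
All $h_i$ remain non-negative. Put $\Delta_i:=(r-1-i)h_i-th_{i+1}$. Then $\Delta_{r-1}=0$ and $\Delta_i(0)\geq0$. For $1\leq i\leq r-2$, \eqref{eq:chain} gives
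\[
\dot\Delta_i=-\alpha_{i+1}\Delta_i+\Delta_{i+1}+t(\alpha_{i+2}-\alpha_{i+1})h_{i+1}.
\]
Downward induction yields $\Delta_i\geq0$ on $[0,\tau]$, which proves \eqref{eq:ratio}. The case $i=1$ shows that $t^{2-r}e^{\alpha_2t}h_1(t)$ is nonincreasing. Thus $h_1(\tau-s)\geq(1-s/\tau)^{r-2}e^{\alpha_2s}h_1(\tau)$, and integrating \eqref{eq:ydot} gives \eqref{eq:ylow}.
\end{proof}

\subsection{Persistent Rebounds}

With small slopes, the output drifts towards zero under the filtered mode. The nominal controller then brakes it, and the filter prevents the braking acceleration from being removed. The output rebounds instead of settling.

\begin{theorem}\label{thm:small}
Suppose Assumption~\ref{as:main} holds, $r\geq3$, and $\Ac$ is Hurwitz, which is automatic if $r=n$. There exists $\rho_0>0$ such that, for every tuning with $\max_i\alpha_i\leq\rho_0$, there is a nonempty open subset of $\mathcal C$ from which no solution converges to the origin. If $r=n$, then $\mathcal C$ also contains a nonconstant periodic orbit.
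\end{theorem}

\begin{proof}
All constants below are independent of the tuning, and $\rho\leq1$ is taken sufficiently small.

\emph{Step 1: coordinates.} The Byrnes--Isidori form \cite{isidori1995} of $(A_0,b,c^\top)$ has linear coordinates $y,\dots,y^{(r-1)}$ and $\zeta\in\R^{n-r}$, with $\dot\zeta=Z\zeta+f_0y$ and $p_Z=z$. The matrix $Z$ is Hurwitz by \eqref{eq:H}. Replacing $\zeta$ by $\zeta+Z^{-1}f_0y$ gives
\begin{equation}\label{eq:normal}
\begin{gathered}
\dot\zeta=Z\zeta+f_1\dot y,\qquad y^{(r)}=c^\top A_0^rx+w,\\
c^\top A_0^rx=-\sum_{i=0}^{r-1}a_iy^{(i)}-f_2^\top\zeta .
\end{gathered}
\end{equation}
The steady state for constant $w$ shows that $a_0=1/\hat g(0)>0$. Choose the basis for $\zeta$ so that $\norm{e^{Zt}}\leq e^{-2\lambda t}$ with $\lambda>0$. If $r=n$, all terms in $\zeta$ are omitted.

Put $E:=\alpha_1h_0+h_1$, $S:=h_1+\dots+h_{r-1}$, $C_0:=1+\norm{f_1}/\lambda$, and
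\[
\mathcal D:=\{x:h_i\geq0\ (0\leq i<r),\ \norm\zeta\leq C_0E\}.
\]
The inequalities $h_i\geq0$ persist along solutions, and they give $|\dot y|\leq E$ and $\dot E\geq-\rho E$. For $\rho\leq\lambda$, a solution starting in $\mathcal D$ therefore satisfies
\[
\norm{\zeta(t)}\leq\Big(C_0e^{-\lambda t}+\frac{\norm{f_1}}\lambda(1-e^{-\lambda t})\Big)E(t).
\]
Hence $\mathcal D$ is forward invariant. Differentiating \eqref{eq:ydot} gives, on $\mathcal D$,
\begin{equation}\label{eq:deriv}
y^{(i)}=h_i+O(\rho)(\alpha_1h_0+S),\qquad2\leq i<r .
\end{equation}
From \eqref{eq:normal}, \eqref{eq:deriv} and $\varphi(0)\leq\alpha_1$ we obtain $\eta=-a_0y+O(\alpha_1h_0+S)$ on $\mathcal D$. Since $\alpha_1h_0=\alpha_1y+\sigma$, there is $C_1\geq1$ such that, for small $\rho$,
\begin{equation}\label{eq:active}
x\in\mathcal D,\quad y\geq C_1(\sigma+S)\quad\Longrightarrow\quad\eta<0 .
\end{equation}
Fix the constants
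\begin{gather*}
\theta:=2^{1-r},\qquad R:=24\theta^{-1}\log(4/\theta)\geq r,\\
N:=2e^R,\qquad \ell:=2C_1(1+e^2r!\,N),
\end{gather*}
and let $\Sigma$ be the set of $x\in\mathcal D$ with
\[
y=\ell\sigma,\qquad h_1\leq\sigma/2,\qquad h_i\leq\rho\sigma\quad(2\leq i<r).
\]
By \eqref{eq:ydot}, $\dot y\leq-\sigma/2$ on $\Sigma$.

\emph{Step 2: solutions from $\Sigma$ rebound.} The scaled state $X:=x/\sigma$ obeys
\[
\dot X=A_0X+b\,\big(c^\top\varphi(A_0)X+\alpha_2\cdots\alpha_r\big)_- .
\]
As $\rho\to0$, these uniformly Lipschitz vector fields converge locally uniformly to that of
\begin{equation}\label{eq:limit}
\dot X=A_0X+b\,(c^\top A_0^rX)_- .
\end{equation}
Write $Y:=c^\top X$. By \eqref{eq:ydot} and \eqref{eq:deriv}, $\Sigma/\sigma$ lies within $O(\rho)$ of the compact set $\Sigma_0$ defined by $Y=\ell$, $-1\leq\dot Y\leq-\frac12$, $Y^{(i)}=0$ for $2\leq i<r$, and $\norm{\zeta(X)}\leq2C_0$.

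Along \eqref{eq:limit}, $Y^{(r)}=(c^\top A_0^rX)_+\geq0$. The open set
\[
\mathcal P:=\{X:Y>\ell,\ \dot Y>N,\ Y^{(i)}>0\ (2\leq i<r)\}
\]
is therefore forward invariant for \eqref{eq:limit}. Suppose a solution of \eqref{eq:limit} from $\Sigma_0$ had $Y^{(r)}\equiv0$. Then $\dot Y$ would be a negative constant, $\zeta$ would be bounded, and \eqref{eq:normal} would give $c^\top A_0^rX\to+\infty$, a contradiction. Thus $Y^{(r-1)}$, which starts at zero because $r\geq3$, eventually exceeds a positive constant. The solution consequently enters $\mathcal P$.

By compactness, all solutions of \eqref{eq:limit} from $\Sigma_0$ lie in $\mathcal P$ at a common time $T>0$. By continuous dependence, $x(T)\in\sigma\mathcal P$ for all $x(0)\in\Sigma$ when $\rho$ is small. In particular, $y(T)>\ell\sigma$ and $h_1(T)>N\sigma$. Note also that $\sigma\mathcal P\subset\mathcal C$ for any order of the slopes.

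\emph{Step 3: a return to $y=\ell\sigma$ lies in $\Sigma$.} Suppose that $y=\ell\sigma$ at some time after $T$, and let $t^*$ be the first such time. Then $\dot y(t^*)\leq0$, so $h_1(t^*)\leq(1+\rho\ell)\sigma\leq2\sigma$. Let $t_*$ be the last time in $[T,t^*]$ at which $h_1=N\sigma$, and put $\tau:=t^*-t_*$. Since $\dot h_1\geq-\alpha_2h_1$,
\begin{equation}\label{eq:long}
\tau\geq R/\alpha_2\geq R/\rho>1 .
\end{equation}

We claim that $\eta<0$ on $[t_*,t^*]$. On this interval $y\geq\ell\sigma$ and $h_1\leq N\sigma$. The inequalities $\dot h_i\geq-\rho h_i+h_{i+1}$ give $h_1(t+1)\geq e^{-1}h_i(t)/(i-1)!$ for $1\leq i<r$. Hence $S\leq e\,r!\,N\sigma$ on $[t_*,t^*-1]$, and $\eta<0$ there by \eqref{eq:active}. While $\eta\leq0$ we have $h_r=0$ and $\dot S\leq S$. At a first zero of $\eta$ in $[t^*-1,t^*]$ we would thus have $S\leq e^2r!\,N\sigma$, contradicting \eqref{eq:active}. This proves the claim, so Lemma~\ref{lem:chain} applies from time $t_*$.

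Suppose $h_1(t^*)>\sigma/2$. Since $\int_0^\tau e^{-\alpha_1s}ds\leq2\int_0^{\tau/2}e^{-\alpha_1s}ds$, inequality \eqref{eq:ylow} gives
\[
\ell\geq\int_0^{\tau/2}e^{-\alpha_1s}\big(\theta e^{\alpha_2s}-2\big)\,ds .
\]
The integrand is always at least $-2$. It is at least $\theta/2$ for $s\geq s_0:=\log(4/\theta)/\alpha_2$, and $s_0\leq\theta\tau/24$ by \eqref{eq:long}. Therefore
\[
\ell\geq\theta\tau/4-3s_0\geq\theta\tau/8\geq\theta R/(8\rho),
\]
which is false for small $\rho$. Hence $h_1(t^*)\leq\sigma/2$. By \eqref{eq:ratio} and \eqref{eq:long}, $h_{i+1}(t^*)\leq\rho h_i(t^*)$ for $i\geq1$. It follows that $x(t^*)\in\Sigma$.

A solution from $\Sigma$ therefore either returns to $\Sigma$ at arbitrarily large times or eventually remains in $\{y>\ell\sigma\}$. In neither case does it converge to the origin. The set $\Sigma$ has nonempty interior in the hyperplane $y=\ell\sigma$, and the flow is transverse to it. The orbits through this interior form an open set that meets the open set $\sigma\mathcal P\subset\mathcal C$. This proves the first assertion.

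\emph{Step 4: the periodic orbit.} Let $r=n$. The $a_i$ are then the coefficients of $p_{A_0}$, so they are positive and $c^\top A_0^rX<0$ on $\mathcal P$. Put $T':=2C_1r^2$. By continuous dependence, for small $\rho$ every solution from $\Sigma$ has $\eta<0$ and $y>\ell\sigma$ on $[T,T+T']$.

Let $t\geq T+T'$ be such that $\eta\leq0$ on $[T,t]$ and $y(t)\geq\ell\sigma$. Lemma~\ref{lem:chain}, applied from time $T$, gives $h_i(t)\leq h_1(t)$ for $i\geq1$ and
\[
y(t)\geq(t-T)\big(h_1(t)/(r-1)-\sigma\big).
\]
Thus $S\leq r^2(\sigma+y/T')$ at time $t$. By the choice of $\ell$ and $T'$, this implies $C_1(\sigma+S)\leq y$, so $\eta<0$ at time $t$. The filter therefore stays active until $y$ returns to $\ell\sigma$. This return must occur, since $h_r\equiv0$ would give $y\to-d$.

The map $x(0)\mapsto x(t^*)$ sends the compact convex set $\Sigma$ into itself, and it is continuous because $\dot y(t^*)<0$. Brouwer's theorem gives a fixed point. Its orbit is periodic and nonconstant. It meets $\sigma\mathcal P$, and so it lies in $\mathcal C$ by forward invariance.
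\end{proof}

\begin{remark}
The hypothesis $r\geq3$ cannot be weakened to $r\geq2$ in Theorem~\ref{thm:main} or Theorem~\ref{thm:small}. For $r=n=2$, every stabilising gain gives GES for every tuning \cite[Rem.~1]{kiss2026}, even if $g$ oscillates.
\end{remark}

\section{Examples}

\subsection{The Two-Mass System}

The benchmark of \cite{marchese2025}, with the data of \cite[Sec.~V]{lawan2026}, is
\[
\ddot q_1=0.1(q_2-q_1),\qquad \ddot q_2=0.1(q_1-q_2)+u ,
\]
with $x=[q_1,q_2,\dot q_1,\dot q_2]^\top$, $y=q_1$ and $\varphi(s)=(s+\alpha)^4$. Here $r=n=4$ and
\begin{equation}\label{eq:pK}
\begin{aligned}
p_{A_0}(s)={}&s^4+K_4s^3+(0.2+K_2)s^2\\
&+0.1(K_3+K_4)s+0.1(K_1+K_2).
\end{aligned}
\end{equation}
For the linear quadratic regulator used there, we take the published coefficients as exact:
\[
p_{A_0}=s^4+1.2314s^3+0.9582s^2+0.4378s+0.1 .
\]
In \cite{lawan2026}, the SSPR test is found to fail above $\alpha=0.9138$. The simulations there converge at $\alpha=2$ and diverge beyond $\alpha\approx3.25$.

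\subsection{Stability Beyond the Positive-Real Threshold}

The origin is GES for every $\alpha\in[0.9138,\,2.1]$. To see this, write $\Imag\{H(j\omega)\}=-\omega Q_\alpha(\omega^2)/|p_{A_0}(j\omega)|^2$. At the two endpoints, to the digits shown,
\begin{align*}
Q_{0.9138}(\varpi)&=2.424\varpi^3+0.053\varpi^2\\
&\quad+0.238\varpi+4.7\cdot10^{-5},\\
Q_{2.1}(\varpi)&=7.169\varpi^3-12.072\varpi^2\\
&\quad+0.803\varpi+4.810 .
\end{align*}
The first cubic has positive coefficients. The minimum of the second over $\varpi\geq0$ exceeds $0.6$ and occurs near $\varpi=1.09$. At both endpoints, the phase of $H(j\omega)$ therefore lies in $(-\pi,0)$ for all $\omega>0$. This phase is monotone in $\alpha$, so the same holds throughout the interval. Since $H(0)>0$ and $H(\infty)=1$, condition \eqref{eq:test} holds with $\mu=\nu=0$ and $\gamma$ large. In particular, the convergence observed at $\alpha=2$ is global.

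\subsection{Large and Small Slopes}

The nominal poles are $-0.4399\pm j\omega_1$ and $-0.1758\pm j\omega_2$, with $\omega_1=0.2418$ and $\omega_2=0.6049$. Let $\Delta=0.2641$ be the difference between their real parts. By partial fractions, $g$ is a positive exponential multiplied by
\[
\cos(\omega_2t+\phi_2)+(\omega_2/\omega_1)e^{-\Delta t}\cos(\omega_1t+\phi_1)
\]
for some $\phi_1,\phi_2$, so it changes sign. At a multiple zero, this expression and its derivative both vanish. This requires $e^{2\Delta t}\leq(\omega_1^2+\omega_2^2+\Delta^2)/\omega_1^2<8.5$, and hence $t<4.1$. However, $g$ is a convolution of two damped sines, so it is positive on $(0,\pi/\omega_2]$, and $\pi/\omega_2>5$. Its first zero is therefore simple. Theorem~\ref{thm:main} now proves that safe trajectories diverge for every sufficiently large $\alpha$.

Theorem~\ref{thm:small} gives a periodic orbit for every sufficiently small $\alpha$. The statement in \cite[Sec.~V]{lawan2026} that the SSPR test holds below $0.9138$ consequently needs a lower limit. This can also be checked directly:
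\[
\Real\Big\{\frac{p_{A_0}(j\alpha)}{\varphi(j\alpha)}\Big\}=-\frac{\alpha^4-0.9582\alpha^2+0.1}{4\alpha^4}<0
\]
for $0<\alpha\leq0.34$. The theorems of \cite{lawan2026} are not affected.

\subsection{A Low-Gain Redesign}

By \eqref{eq:pK}, the gain
\[
K=\begin{bmatrix}-0.675&1.3&3&2\end{bmatrix}
\]
gives $p_{A_0}=(s+\frac12)^4$. By Corollary~\ref{cor:positive}, the origin is GES for every tuning with all $\alpha_i\geq\frac12$. The norm of this gain is $3.9$, compared with $3.5$ for the regulator and about $1772$ for the redesign in \cite{lawan2026} at $\alpha=4$. At that slope, the phase of $H$ reaches $-204^\circ$ at $\omega=\sqrt2$. By the argument of Proposition~\ref{prop:classical}, none of the classical tests certifies this design.

\subsection{An Unstable Filtered Mode}

Consider a fifth-order nominal loop with $\hat g(s)=(s^2-s+4)/(s+1)^5$, so that $r=3$. By \eqref{eq:H}, $\Ac$ has two eigenvalues with real part $\frac12$ for every tuning. Nevertheless,
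\[
g(t)=\tfrac14t^2(t^2-2t+2)e^{-t}>0,\qquad t>0,
\]
so Theorem~\ref{thm:main} gives GES for all sufficiently large slopes. Filtered modes whose unstable eigenvalues are nonreal lie outside the theorems of \cite{mestres2026}, where they are studied by simulation.

\section{Conclusions}

For a linear system with one affine constraint, using the sign of the filter's correction gives a stability test that strictly extends the positive-real test. When the relative degree is at least three and the slopes are large enough, this test is exact for almost every stabilising gain, and it reduces to positivity of the nominal impulse response. For the same relative degrees and a Hurwitz filtered mode, no fixed stabilising gain retains global stability as all slopes tend to zero.

We have not obtained an exact criterion at intermediate slopes. In the two-mass example, the range between $2.1$ and the simulated threshold near $3.25$ remains undecided, and our divergence proof does not locate that threshold. The exceptional gains of Lemma~\ref{lem:generic} and filters with several constraints also remain open.

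\end{document}
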